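# Monotonic Differentiable Sorting Forces Spurious Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable sorting lets a model learn from orderings alone, usually by minimizing the cross-entropy between a relaxed permutation matrix and the true one. Monotonic relaxations were introduced to make this optimization well behaved. We prove that monotonicity instead rules out a general convergence guarantee. For every monotonic, error-bounded operator on at least three inputs that is a sorting network or is permutation-equivariant, there is a noise-free training set whose loss has a valley of wrong orders that no descent path can leave. Without monotonicity, the same loss can be convex. For large odd-even and bitonic networks, a single typical list already has superpolynomially many such valleys. We also show that the conclusion reverses for a loss on the sorted values: there, monotonicity removes all such valleys and yields a mistake bound for gradient descent.

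## 1 Introduction

In ordering supervision, a model assigns a score to each item, and only the relative order of the items in each training list is known. Since the work of Grover et al. [1], a common approach has been to pass the scores through a differentiable sorting operator and to compare the resulting relaxed permutation matrix with the ground truth [1, 2, 4, 5].

Petersen et al. [5] observed that the sorted values produced by common relaxations are not monotonic in the inputs. They constructed sorting networks that are monotonic and have bounded error, and these networks improved accuracy on the standard benchmarks. Their motivation was optimization: monotonic outputs have derivatives of the right sign and are quasiconvex along each coordinate, which suggests that training should converge.

Training, however, uses the permutation matrix, whereas monotonicity concerns the sorted values. This leaves the motivating question open: *does monotonicity guarantee that descent on the training loss finds the true order?*

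We show that it does not, and that no better sigmoid function or wiring can repair this. Monotonicity forces heavy tails, so the loss of a badly misplaced item hardly changes when the item moves toward its place. The same move can push another item out of its correct rank, which is expensive. Two misplaced items can hold each other in the wrong order through this effect.

**Contributions.** We call a connected component of a sublevel set of the loss a *trap* if all of its points misorder the data.

- For every list length $n\ge3$, every monotonic, error-bounded operator that is a network or is equivariant has traps on noise-free data (Theorem 5). The hypotheses $n\ge 3$ and monotonicity cannot be dropped (Proposition 8).
- For monotonic odd-even and bitonic networks, the loss of one list has $n^{\Omega(\log n/\log\log n)}$ traps for almost every target (Theorem 7).
- For a loss on the sorted values, a sigmoid function avoids traps in all networks if and only if it is monotonic (Theorem 9). Gradient descent then satisfies a perceptron-type mistake bound (Theorem 10).

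## 2 Related Work

Grover et al. [1] relax permutation matrices to row-stochastic matrices. Cuturi et al. [2] use entropic optimal transport, and Blondel et al. [3] project onto the permutahedron.

Petersen et al. [4] introduced differentiable sorting networks, and in [5] they made them monotonic. The observation that a monotonic swap needs a heavy-tailed sigmoid function is theirs and is our starting point. Later work includes error-free swaps [6], closed-form operators based on the Laplace distribution [7], and libraries of soft operators [8]. The difficulty of optimizing such losses has been addressed with second-order methods [9]. We are not aware of an earlier proof that monotonic sorting losses do or do not have traps.

**Loss Landscapes.** The traps we construct for the cross-entropy are spurious valleys in the sense of Venturi et al. [10]. The closest result on ranking is by Calauzènes and Usunier [11], who show that calibrated surrogates for certain ranking metrics must have bad local minima for some label distributions. Our results need neither label noise nor calibration.

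**Techniques.** The convexity in Proposition 8 is an instance of the Fenchel–Young construction [12]. Lemma 11 is inspired by energy barriers in the East model [13]. Section 6 relaxes the structured perceptron loss [14] with an added margin, and the last step of its analysis is Novikoff's argument [15].

## 3 Background: Differentiable Sorting

We write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted entries of $x\in\mathbb R^n$.

**Definition 1 (Sorting Operator).** A sorting operator is a continuous map $P$ from $\mathbb R^n$ to the doubly stochastic matrices with $P(x+t\mathbf 1)=P(x)$. The entry $P_{ki}$ is the weight of input $i$ at rank $k$, and the sorted values are $\hat x=P(x)x$. The operator is

- *monotonic* if every $\hat x_k$ is non-decreasing in every $x_i$;
- *error-bounded* if there is $\epsilon>0$ with $|\hat x_k-x_{(k)}|\le\epsilon$ for all $x$ and $k$;
- *equivariant* if permuting the inputs permutes the columns of $P$ accordingly.

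### 3.1 Differentiable Sorting Networks

We use the construction of [4, 5]. A sigmoid function is a continuous non-decreasing $f:\mathbb R\to[0,1]$ with $f(d)+f(-d)=1$ and $f(d)\to1$ as $d\to\infty$. Let
$$\mu(d)=d\,f(-d).$$
A relaxed swap with inputs $p\le q$ and *gap* $d=q-p$ returns $p+\mu(d)$ as its minimum and $q-\mu(d)$ as its maximum. A differentiable sorting network is a sorting network with $\ell$ layers in which every swap is relaxed in this way.

Its matrix $P$ is the product of the layer matrices and can be described by a random token. At each swap, the token makes a *wrong turn* with probability $f(-d)$: it goes from the smaller input to the maximum output, or from the larger input to the minimum output. Otherwise it makes the *right turn*. Then $P_{ki}$ is the probability that a token entering at $i$ leaves at $k$.

We call $f$ *error-bounded* if $\epsilon_0=\sup\mu$ is finite, and we put $E=\epsilon_0\ell$. A hard layer is nonexpansive in the maximum norm, and a relaxed layer deviates from it by at most $\epsilon_0$. Hence, as in [5, Theorem 9],
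$$\text{relaxed and hard wire values differ by at most } E \text{ at every layer.}\tag{1}$$

We call $f$ *monotonic* if $\mu$ is non-decreasing. The network is then monotonic [5]. The reciprocal, Cauchy and optimal sigmoid functions $f_{\mathcal R},f_{\mathcal C},f_{\mathcal O}$ of [5] are monotonic and error-bounded.

For monotonic $f$, the constant $c_0=f(-1)=\mu(1)$ is positive, because $\mu(d)>0$ for small $d>0$. The monotonicity of $f$ and $\mu$ gives
$$f(-d)\ge\frac{c_0}{1+d}\quad(d\ge0),\qquad \frac{f(-d-s)}{f(-d)}\ge\frac d{d+s}\quad(d,s>0).\tag{2}$$
In particular, $f$ is *long-tailed*: it is positive, and $f(-d-s)/f(-d)\to1$ as $d\to\infty$ for each $s>0$.

### 3.2 Ordering Supervision

A *training set* consists of finitely many items with one true total order, together with a multiset of lists of $n$ distinct items. Every item has a free real score, so the model can fit the data perfectly. If input $i$ of a list has true rank $\pi(i)$ within that list, the categorical and binary cross-entropies are
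$$\mathrm{CE}=-\sum_i\ln P_{\pi(i),i},\qquad \mathrm{BCE}=\mathrm{CE}-\sum_i\sum_{k\ne\pi(i)}\ln(1-P_{ki}).$$
Since $\prod_{k\ne\pi(i)}(1-P_{ki})\ge P_{\pi(i),i}$, we have
$$\mathrm{CE}\le\mathrm{BCE}\le2\,\mathrm{CE}.\tag{3}$$

The training loss $L$ is the sum over all lists. Each list may be presented in a fixed input order, or its loss may be averaged over shuffles. Section 4 holds for both cross-entropies and for any such presentation.

## 4 Traps of the Cross-Entropy

We first prove the general impossibility theorem. In Section 4.2, we turn to a single list.

### 4.1 Theory

**Definition 2 (Trap).** A trap is a path component of a set $\{L<\Lambda\}$ in which every point misorders some training list.

No continuous path of non-increasing loss leaves a trap. This includes gradient flow on the parameters of any continuous scoring model, because a path of parameters induces a path of scores.

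Under small weight decay, a trap of the cross-entropy contains a local minimum. Indeed, for small $\lambda>0$, the minimum of $L+\lambda\|x\|^2$ over the closure of the trap is below $\Lambda$, so it is attained inside the trap.

We begin by showing that bounded error limits the weight of distant ranks.

**Lemma 3 (Distant Ranks).**

(i) If $P$ has error at most $\epsilon$, then $P_{ki}\,|x_i-x_{(k)}|\le n\epsilon$.

(ii) In a network with error-bounded $f$, we have $\sum_kP_{ki}|x_i-x_{(k)}|\le3E$. This remains true if the wrong-turn probabilities are lowered while the wire values are kept.

*Proof.* (i) Let $t=x_{(k)}$ and $q_j=\sum_{r\le k}P_{rj}$. Then $q_j\in[0,1]$ and $\sum_jq_j=k$, so
$$k\epsilon\ge\sum_{r\le k}(\hat x_r-x_{(r)})=\sum_jq_j(x_j-t)_++\sum_j(1-q_j)(t-x_j)_+\ge P_{ki}(x_i-t)_+.\tag{4}$$
The case $x_i<t$ follows in the same way from the rows $r\ge k$.

(ii) A right turn changes the value under the token by $\mu(d)$, and a wrong turn changes it by at most $d$. The expected absolute change per layer is therefore at most $\mu(d)+df(-d)\le2\epsilon_0$. Sum over the layers and apply (1). ∎

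By (i), $L\to0$ when correctly ordered scores are scaled up. Thus $\inf L=0$.

Monotonicity gives a bound in the opposite direction: tying the scores on each side of a wide gap costs at most a constant.

**Lemma 4 (Tying Scores).** Suppose that $P$ is

- (a) equivariant, monotonic and error-bounded, or
- (b) a network whose sigmoid function is long-tailed and error-bounded.

Then $P(x)$ is never a permutation matrix, and all its entries are positive if $x$ takes exactly two values.

Moreover, there is $\kappa\in(0,1)$ such that, for every $D>0$, the following holds for all sufficiently large $G$. Let every entry of $x$ be *low* (at most $D$) or *high* (at least $G-D$), with both kinds present. Let $\bar x$ replace the low entries by $0$ and the high entries by $G$. Then
$$P_{ki}(\bar x)\ge\kappa P_{ki}(x)\quad\text{for all }k,i,\tag{5}$$
$$P_{ki}(\bar x)\ge\kappa\quad\text{if }x_i\text{ and }x_{(k)}\text{ are both low or both high.}\tag{6}$$

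It is essential that $\kappa$ does not depend on $D$.

*Proof.* **Case (a).** Tied inputs have equal columns, so every entry of $P(0)$ is $1/n$. Let $S$ be a nonempty proper set of inputs.

For $i\in S$, the $k$-th sorted value at $g\mathbf 1_S$ is $g|S|P_{ki}(g\mathbf 1_S)$. For $i\notin S$, shift invariance shows that the $k$-th sorted value at $-g\mathbf 1_{S^c}$ is $-g|S^c|P_{ki}(g\mathbf 1_S)$. By monotonicity,
$$g\mapsto g\,P_{ki}(g\mathbf 1_S)\quad\text{is non-decreasing on }(0,\infty)\text{ for all }k,i.$$
By continuity, there is $g_1>0$ such that all entries of $P(g\mathbf 1_S)$ are at least $1/(2n)$ for all $S$ and $0\le g\le g_1$. Hence all entries are positive for every $g>0$, and
$$P_{ki}(G\mathbf 1_S)\ge\frac{g_1}{2nG}\qquad(G\ge g_1).$$

Let $G\ge\max(g_1,4D,2\epsilon)$. At $\bar x$, row $k$ puts mass at most $\epsilon/G\le1/2$ on the side opposite to rank $k$. The rest is shared equally among the inputs on its own side, so each receives at least $1/(2n)$. If $x_i$ and $x_{(k)}$ lie on opposite sides, Lemma 3(i) gives $P_{ki}(x)\le2n\epsilon/G$. Thus (5) and (6) hold with
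$$\kappa=\min\Big(\frac1{2n},\frac{g_1}{4n^2\epsilon}\Big).$$

Finally, suppose that $P(x)$ is a permutation matrix. Then $x$ has distinct entries, and $\hat x_k=x_{(1)}$ for some $k$. Lower all entries except the smallest to $x_{(2)}$. At this two-valued input, positivity makes the $k$-th sorted value larger than $x_{(1)}$. This contradicts monotonicity.

**Case (b).** A sorting network connects every input to every output, and $0<f<1$. So all entries of $P$ are positive everywhere.

Call a wire low or high according to its hard value. These labels are the same for $x$ and $\bar x$. Consider a swap between a low and a high wire. By (1), its gap is at least $G-2D-2E$ under $x$, and it lies in $[G-2E,G]$ under $\bar x$. For large $G$, the orientation is the same in both cases. The wrong turn is then at least half as likely under $\bar x$ as under $x$, since $f$ is long-tailed. The right turn has probability at least $1/2$.

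At any other swap, the gap under $\bar x$ is at most $2E$. Both turns then have probability at least $f(-2E)$, which is at most $1/2$. Multiplying along each path and summing over paths gives (5) with $\kappa=f(-2E)^\ell$.

For (6), take an input with distinct entries and the same low and high labels in which $i$ has rank $k$. The hard path of $i$ ends at $k$ and makes the right turn at every swap between a low and a high wire. Under $\bar x$, this path has probability at least $\kappa$. ∎

We can now prove the main result.

**Theorem 5 (Monotonicity Forces Traps).** Let $n\ge3$, and let $P$ satisfy (a) or (b) of Lemma 4. In particular, $P$ may be any network with a monotonic, error-bounded sigmoid function. For every $b>0$, there is a training set with $3n-4$ items and three distinct lists whose cross-entropy has a trap.

On this trap $L\ge b$, although $\inf L=0$. It contains a point from which every path to a correct order raises the loss by at least $b$ somewhere along the way.

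*Proof.* Take four items $a,u,v,c$ and padding sets $Z_-,Z_0,Z_+$ of sizes $n-3$, $n-2$, $n-3$. Their true order is
$$Z_-\prec a\prec u\prec Z_0\prec v\prec c\prec Z_+.$$
The lists, written in true order, are
$$A=(a,v,c,Z_+),\qquad B=(Z_-,a,u,c),\qquad H=(u,Z_0,v).$$
The lists $A$ and $B$ occur once, and $H$ occurs $W$ times. The list $H$ will hold $u$ and $v$ apart, while $a$ is stuck near $v$ and $c$ is stuck near $u$.

Let $\epsilon$ bound the error of $P$. Choose $D$ with
$$\ln\frac D{n\epsilon}+2n^2\ln\kappa\ge b+1,$$
and then choose $G_0\ge4D$ such that Lemma 4 applies for all $G\ge G_0$. Write $G=x_v-x_u$, and let $\Omega$ be the open set defined by
$$G>G_0,\qquad x_i>x_v-D\ \ (i\in\{a\}\cup Z_+),\qquad x_i<x_u+D\ \ (i\in\{c\}\cup Z_-).$$
On $\Omega$ we have $x_a-x_c>2D$, so $a$ and $c$ are inverted. In $A$, the item $a$ has true rank $1$, while the smallest score is $x_c$. Lemma 3(i) therefore gives $L\ge b$ on $\Omega$.

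Let $L^*=\inf_\Omega L$. We show that $L^*$ is finite and that $L\ge L^*+b+1$ on the boundary of $\Omega$.

*Boundary points with $G>G_0$.* Let $\bar x$ be obtained by moving $a$ and $Z_+$ to $x_v$, and $c$ and $Z_-$ to $x_u$. Then $\bar x\in\Omega$, and the loss of $H$ is unchanged. After a shift by $x_u$, Lemma 4 applies to $A$ and to $B$.

Together, their losses consist of at most $2n^2$ terms $-\ln p$. Each $p$ is an entry of $P$ or, since $1-P_{ki}=\sum_{r\ne k}P_{ri}$, a sum of entries. By (5), passing to $\bar x$ increases each term by at most $-\ln\kappa$.

One term decreases substantially. Suppose that an item of $\{a\}\cup Z_+$ has score $x_v-D$. The only low item of $A$ is $c$, so the second smallest score in $A$ is $x_v-D$. The true rank of $v$ in $A$ is $2$. By Lemma 3(i) and (6),
$$P_{2,v}(x)\le\frac{n\epsilon}D,\qquad P_{2,v}(\bar x)\ge\kappa.$$
Otherwise, an item of $\{c\}\cup Z_-$ has score $x_u+D$. This is the second largest score in $B$, where $u$ has true rank $n-1$. The same two bounds then hold for $P_{n-1,u}$. In both cases,
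$$L(x)\ge L(\bar x)+\ln\frac D{n\epsilon}+2n^2\ln\kappa\ge L^*+b+1.$$

*Boundary points with $G=G_0$.* If the list $H$ has $\mathrm{CE}\le1$, then Lemma 3(i), applied to $u$ and $v$, confines all its scores to $[x_u-en\epsilon,\ x_v+en\epsilon]$. Up to a shift, these score vectors lie in a compact set. Since $P$ is continuous and never a permutation matrix, there is $\delta>0$ such that $H$ has loss at least $\delta$ whenever $G=G_0$. Thus $L\ge W\delta$ at these boundary points.

On the other hand, spread the scores of $H$ in the correct order until $G>G_0$ and its loss is at most $\delta/2$. Tie the remaining items as in $\bar x$. By positivity, $A$ and $B$ have a finite total loss $C$, which does not depend on $W$. Hence $L^*\le W\delta/2+C$, and it suffices to take $W\ge2(C+b+1)/\delta$.

All constants can be chosen uniformly over the finitely many input orders. Now take $x\in\Omega$ with $L(x)<L^*+1$. Its path component in $\{L<L^*+b+1\}$ cannot cross the boundary of $\Omega$, and is the required trap. ∎

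**Corollary 6 (Random Initialization).** Take $N$ disjoint copies of this training set, and initialize the scores as independent Gaussians of any fixed variance. With probability $1-e^{-\Omega(N)}$, gradient flow on the scores never reaches a correct order.

*Proof.* The trap is open, so each copy starts in it independently with a fixed positive probability. The flow acts separately on each copy and does not increase its loss. ∎

**Discussion.** The theorems of [5] about sorted values are unaffected. Theorem 5 shows that they cannot be turned into a general convergence guarantee for the cross-entropy. Choosing a different fixed inverse temperature does not help, as it only rescales the landscape.

### 4.2 A Single List

The training set above was designed to be difficult. For the networks used in [5], traps also arise from one long list in a typical order.

**Theorem 7 (Traps of a Single List).** Fix a monotonic, error-bounded sigmoid function. Consider the odd-even network on $n$ wires, or any sorting network with at most $\sqrt n$ layers and at least $n/4$ swaps in its first layer. For large $n$, the latter class includes the bitonic network.

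There is an absolute constant $c_1>0$ such that, as $n\to\infty$, for all but an $o(1)$ fraction of target permutations $\pi$, the cross-entropy of a single list has at least
$$n^{c_1\ln n/\ln\ln n}$$
disjoint traps. Throughout each of them, two items whose true ranks differ by at least $n/4$ are inverted.

*Proof.* See Supplementary Material A. ∎

The proof shows that small loss freezes the ranking. Below a level of order $\ln^2n/\ln\ln n$, no continuous change of the scores moves the output position of any item by $n^{4/5}$. Yet exchanging the two inputs of a first-layer swap costs only $O(\ln n)$, however far apart their ranks are.

## 5 Traps of Other Differentiable Sorting Operators

We next check the role of the hypotheses in Theorem 5. Sinkhorn sorting [2], with squared cost, equally spaced targets and no input normalization, is the operator
$$P(x)=\operatorname*{arg\,max}_{P\text{ doubly stochastic}}\ \sum_{k,i}P_{ki}\,(\beta kx_i-\ln P_{ki}).$$

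**Proposition 8 (Operators Without Traps).**

(i) For $n=2$, a single swap with any sigmoid function has no cross-entropy traps on any training set.

(ii) For every $n$, Sinkhorn sorting is equivariant and error-bounded. Its categorical cross-entropy is convex and has no traps.

*Proof.* (i) The loss of a pair is non-increasing in its correctly oriented score difference. Adding a growing multiple of the true ranks to the scores is therefore a descent path to a correct order.

(ii) Equivariance and shift invariance are immediate. Let $\Phi(x)$ be the maximal value, which is convex as a maximum of affine functions. The optimality conditions read $\ln P_{ki}=\beta kx_i+a_k+b_i$ for suitable multipliers. Hence $\Phi=-\sum_ka_k-\sum_ib_i$, and
$$\mathrm{CE}(x)=\Phi(x)-\beta\sum_i\pi(i)x_i$$
is convex.

The partial sums $s_j=\sum_{k\le j}(\hat x_k-x_{(k)})$ are non-negative by the identity in (4). Comparing $P$ with the hard sorting permutation gives
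$$\sum_js_j=\sum_kk\,(x_{(k)}-\hat x_k)\le\frac{n\ln n}\beta.$$
Thus the error is at most $(n\ln n)/\beta$. Every nonempty set $\{L<\Lambda\}$ is convex and, by Lemma 3(i), contains correctly ordered scores. ∎

The activation replacement trick of [4] uses the sigmoid function $\sigma\circ\varphi$, where $\sigma$ is logistic and $\varphi(d)=d/(|d|^\lambda+\epsilon')$. For $0<\lambda<1$, it is error-bounded and long-tailed, so Theorem 5 applies to it as well. Table 1 collects these results.

**Table 1.** Monotonicity, bounded error, and absence of traps for the categorical cross-entropy with $n\ge3$.

| Operator | Monotonic | Bounded error | No traps |
|---|:-:|:-:|:-:|
| Sinkhorn sorting | ✗ | ✓ | ✓ |
| Networks with $\sigma\circ\varphi$ | ✗ | ✓ | ✗ |
| Networks with $f_{\mathcal R}$, $f_{\mathcal C}$ or $f_{\mathcal O}$ | ✓ | ✓ | ✗ |
| Any equivariant operator with both properties | ✓ | ✓ | ✗ |

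## 6 A Loss That Benefits from Monotonicity

Since monotonicity is a property of the sorted values, we now place the loss on those values. Index the items of a list by their true ranks, keeping their assignment to input wires arbitrary. Let $\rho=(1,\dots,n)$ and fix a margin $m\ge0$. The *rearrangement loss* is
$$R(x)=\langle\rho,\hat z-z\rangle,\qquad z=x-m\rho.$$
For a network, $R$ and its gradient take time proportional to the number of swaps, because $P$ need not be formed.

**Theorem 9 (Monotonicity Removes Traps).**

(i) For a monotonic operator, $R(x+su)$ is non-increasing in $s$ whenever $u_1\le\dots\le u_n$. Consequently, the rearrangement loss has no traps on any training set.

(ii) If a sigmoid function is not monotonic, the rearrangement loss of a single swap has a trap on some training set of pairs.

*Proof.* (i) Raise the scores of the $j$ truly highest items by $s\ge0$. By monotonicity and shift invariance, each sorted value rises by an amount in $[0,s]$. These amounts sum to $js$, because $P$ is doubly stochastic. Hence $\langle\rho,\hat z\rangle$ rises by at most $s$ times the sum of the $j$ largest entries of $\rho$. This is exactly the rise of $\langle\rho,z\rangle$, so $R$ does not increase.

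Every non-decreasing $u$ is a constant vector plus a non-negative combination of such moves. Adding a growing multiple of the true ranks therefore gives a descent path to a correct order.

(ii) For a pair, $R=-\mu(x_2-x_1-m)$. The function $\mu$ increases on $(-\infty,0]$, vanishes at $0$, and is non-negative on $[0,\infty)$. If it is not monotonic, there are $0<d_0<d_1<d_2$ such that $d_1$ maximizes $\mu$ on $[d_0,d_2]$ and both endpoint values are strictly smaller.

Take items $i_0\prec\dots\prec i_K\prec v$ with $K(m+d_0)>m+d_2$. Include each of the pairs $(i_{j-1},i_j)$ and $(i_0,v)$ with multiplicity $W$, and include $(i_K,v)$ once. The repeated pairs form a tree, so their score differences can be chosen independently.

Let $\Omega$ be the set on which all these differences lie in $(m+d_0,m+d_2)$. On $\Omega$, the pair $(i_K,v)$ is inverted and has bounded loss. For large $W$, the total loss at the point with all differences $m+d_1$ is strictly below its infimum over the boundary of $\Omega$. Thus $\Omega$ contains a trap. ∎

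For linear scoring models, the absence of traps can be made quantitative without assuming that $R$ is convex.

**Theorem 10 (Mistake Bound).** Consider any network with a differentiable, monotonic, error-bounded sigmoid function, and let $m=12E$. Let $X_1,\dots,X_T$ be feature matrices with rows in true order and spectral norm at most $B$. Suppose that, for some unit vector $\theta^*$, consecutive entries of each $X_t\theta^*$ increase by at least $\gamma>0$.

For any step size $\eta>0$, run
$$\theta_1=0,\qquad\theta_{t+1}=\theta_t-\eta X_t^\top\nabla R(X_t\theta_t).$$
The number $M$ of pairs $(t,j)$ with $(X_t\theta_t)_j\ge(X_t\theta_t)_{j+1}$ satisfies
$$M\le\frac{4(B^2+12E/\eta)}{\gamma^2}+\frac{2n}\gamma\sqrt{\frac{6ET}\eta}.$$
For the optimal sigmoid function $f_{\mathcal O}$, we have $M\le4(B^2+22E/\eta)/\gamma^2$, independently of $T$.

*Proof.* See Supplementary Material B. ∎

## 7 Conclusion

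The effect of monotonicity on ordering supervision depends on where the loss is applied. With cross-entropy on the permutation matrix, it forces traps for all error-bounded networks and equivariant operators on at least three inputs. With the rearrangement loss on the sorted values, it removes traps and gives a learning guarantee.

Our negative results do not say how often training on the usual benchmarks enters a trap, and Theorem 7 is asymptotic with large constants. They also do not cover logistic networks, or operators that are neither networks nor equivariant. We have not evaluated the rearrangement loss empirically.

## Supplementary Material

### A Proof of Theorem 7

We first show that an item cannot travel far through permutations with few errors.

**Lemma 11 (Few Errors Cannot Travel).** Let $\pi,\sigma_0,\dots,\sigma_T$ be permutations of $\{1,\dots,n\}$, and let $w,h,K$ be positive integers. Call $i$ *far* at time $t$ if $|\sigma_t(i)-\pi(i)|\ge w$. Suppose that

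- $|\sigma_{t+1}(i)-\sigma_t(i)|\le w$ for all $i$ and $t$;
- every $\sigma_t$ differs from $\pi$ on at most $h$ items;
- at most $K$ items are far at any time.

Then $|\sigma_T(i)-\sigma_0(i)|<6(8Kh)^Kw$ for every $i$.

*Proof.* Put $D_j=(8Kh)^{K+1-j}w$ for $1\le j\le K+1$, so that $D_j\ge w$. Let $S_j$ be the following statement: there are a time interval $I$ and a set $A$ of $j$ items, all far throughout $I$, such that the positions of some $a\in A$ during $I$ span a distance of at least $D_j$.

Suppose that $|\sigma_T(i)-\sigma_0(i)|\ge6D_1$. At time $0$ or $T$, item $i$ is at least $3D_1$ from $\pi(i)$. Walk from that time toward the other until $i$ has first moved by at least $D_1$. It has then moved by at most $D_1+w\le2D_1$, so it has stayed far. Thus $S_1$ holds.

Assume $S_j$ with $j\le K$. The positions of $a$ come within $w$ of every point of a closed interval of length $D_j$. Some point of this interval is at least $D_j/(2j)$ from the set $\pi(A)$. Hence, at some $t\in I$,
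$$\operatorname{dist}\big(\sigma_t(a),\pi(A)\big)\ge\frac{D_j}{2j}-w\ge3hD_{j+1}.$$

Follow the cycle of $\pi^{-1}\sigma_t$ from $a$ until it first returns to $A$. The items visited in between lie outside $A$ and are misplaced, so there are at most $h$ of them. Their displacements $\sigma_t(\cdot)-\pi(\cdot)$ telescope to the difference between a point of $\pi(A)$ and $\sigma_t(a)$. One of them, say $b$, is therefore at least $3D_{j+1}$ from $\pi(b)$.

At some $t'\in I$, item $a$ is at least $D_j/2\ge D_{j+1}$ from its position at time $t$. Walk from $t$ toward $t'$ until $a$ or $b$ has first moved by at least $D_{j+1}$. During this walk, $b$ moves by at most $2D_{j+1}$ and stays far. This proves $S_{j+1}$ for $A\cup\{b\}$.

By induction $S_{K+1}$ holds, which contradicts the bound on far items. ∎

*Proof of Theorem 7.* Let $n$ be large, and set
$$\nu=\Big\lfloor\frac{\ln n}{10^4\ln\ln n}\Big\rfloor,\quad\Lambda=20\nu\ln n,\quad h=\lceil4\Lambda\rceil,\quad K=100\nu,\quad w=\lceil n^{3/4}\rceil.$$

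**Typical targets.** With probability $1-o(1)$, a uniformly random $\pi$ has two properties.

- (T1) Among the items of any $w+1$ consecutive true ranks, at least $w^2/5$ pairs enter the network in inverted order.
- (T2) At least $n/8$ first-layer swaps join items whose true ranks differ by at least $n/4$.

The count in (T1) is distributed as a sum of independent variables, uniform on $\{0,\dots,j\}$ for $1\le j\le w$. Its mean is at least $w^2/4$. Hoeffding's inequality and a union bound give failure probability at most $ne^{-w/200}$.

For (T2), each first-layer swap qualifies with probability $9/16+o(1)$, and the covariances between different swaps are $o(1)$. Chebyshev's inequality applies. We now fix a target with both properties.

**Routes.** The *route* of item $i$ is the path that always makes the right turn, with ties broken by a fixed rule. The endpoints of the routes form a permutation $\sigma_x$. The values on the route of $i$ stay within $E$ of $x_i$, so (1) gives
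$$|x_i-x_{(\sigma_x(i))}|\le2E.\tag{7}$$

Call $i$ *good* if $P_{\pi(i),i}\ge3/4$. We claim that for good $i$,
$$\sigma_x(i)=\pi(i),\qquad\sum_{\text{swaps on the route of }i}f(-d)\le-2\ln P_{\pi(i),i}.\tag{8}$$
A swap never increases the largest probability in the token's distribution. So at every layer, some wire carries mass at least $3/4$.

Suppose that this wire is on the route and enters a swap with mass $p\ge3/4$. The other input has mass $q\le1/4$. The output off the route receives at most $(p+q)/2\le1/2$, so the heavy wire remains on the route. Its mass drops by $f(-d)(p-q)\ge f(-d)/2$. The drops sum to $1-P_{\pi(i),i}\le-\ln P_{\pi(i),i}$, which proves (8).

If $L(x)<\Lambda$, at most $h$ items are not good, because $\ln(4/3)>1/4$.

**Scores are spread out.** We show that $L(x)<\Lambda$ implies
$$x_{(j+w)}-x_{(j)}\ge5n^{1/5}E\qquad(1\le j\le n-w).\tag{9}$$
Let $\Gamma$ denote the left side. We find at least $\ell n^{1/4}/6$ swaps that lie on good routes and have gap at most $\Gamma+6E$.

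First, let $\ell\le\sqrt n$. In a hard run, with ties broken consistently, any two items of adjacent rank are compared. Otherwise, exchanging their ranks would change no comparison, and the output would be unsorted. The ranks $j,\dots,j+w$ thus give $w$ distinct swaps, whose relaxed gaps are at most $\Gamma+2E$ by (1). At most $h\ell\le w/2$ of them lie on the route of an item that is not good. This leaves at least $w/2\ge\ell n^{1/4}/6$ swaps.

Second, consider the odd-even network, for which $\ell=n$. By (T1), these ranks contain at least $w^2/5-hw\ge w^2/6$ inverted pairs of good items. By (8), the routes of such a pair change their relative order. They must meet at a swap, since only adjacent wires are joined. By (7), the gap at this swap is at most $\Gamma+6E$. Distinct pairs give distinct swaps, and $w^2/6\ge\ell n^{1/4}/6$.

In both cases, (2) and (8) give
$$2\Lambda\ge\frac{\ell n^{1/4}}6\cdot\frac{c_0}{1+\Gamma+6E}.$$
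Since $\Lambda\le\ln^2n$ and $E=\epsilon_0\ell$, this implies (9) for large $n$.

**Small loss freezes the routes.** Let $L(x)<\Lambda$. If $|\sigma_x(i)-\pi(i)|\ge w$, then (7) and (9) give $|x_i-x_{(\pi(i))}|\ge3n^{1/5}E$. By Lemma 3(ii), item $i$ contributes at least $\frac15\ln n$ to the loss. So there are at most $K$ such items.

Along any path in $\{L<\Lambda\}$, choose points $x^0,\dots,x^T$ with $\|x^{t+1}-x^t\|_\infty\le E$, and put $\sigma_t=\sigma_{x^t}$. Order statistics are 1-Lipschitz in this norm. By (7), the order statistics of $x^t$ at ranks $\sigma_t(i)$ and $\sigma_{t+1}(i)$ differ by at most $6E$. By (9), these ranks differ by less than $w$.

Lemma 11 now applies. We have $8Kh\le\ln^4n$, and therefore $(8Kh)^K\le n^{1/25}$. For any $x,x'$ in one path component of $\{L<\Lambda\}$, it follows that
$$|\sigma_x(i)-\sigma_{x'}(i)|<6n^{1/25}w<n^{4/5}\qquad\text{for every }i.\tag{10}$$

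**Many wrong orders have small loss.** Choose a set $S$ of $\nu$ swaps from (T2). Let $\tau_S$ exchange the two inputs of each, and put
$$x^S_i=n^3\,\pi(\tau_S(i)).$$
By (1), all relaxed gaps are at least $n^3/2$ and have the same orientation as the hard gaps. Thus $\sigma_{x^S}=\pi\circ\tau_S$. A token follows a route to its end with probability at least $1-2\epsilon_0/n^2$.

An unexchanged item reaches its true rank along its own route. An exchanged item reaches it by making a wrong turn at its first swap and then following its partner's route. By (2), this turn has probability at least $c_0/(1+n^4)$. Therefore
$$\mathrm{CE}(x^S)\le2\nu\ln\frac{1+n^4}{c_0}+o(1)<9\nu\ln n,$$
and (3) gives $L(x^S)<\Lambda$ for both cross-entropies.

By (10), different sets $S$ give different path components. Throughout the component of $x^S$, the routes of each exchanged pair end in the wrong order and at least $n/4-2n^{4/5}\ge w$ ranks apart. By (7) and (9), their scores are inverted as well. Each of these components is thus a trap, and their number is at least
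$$\binom{\lceil n/8\rceil}\nu\ge\Big(\frac n{8\nu}\Big)^\nu\ge n^{\nu/2}.\qquad∎$$

### B Proof of Theorem 10

Fix one list, and let $J$ be the Jacobian of $z\mapsto\hat z$. By the chain rule, $J$ is the token matrix with wrong-turn probabilities
$$\mu'(d)=f(-d)-df'(-d)\in[0,f(-d)]\qquad(d\ge0).$$
So $J$ is doubly stochastic and satisfies Lemma 3(ii). Put $r=J^\top\rho$, so that $\nabla R=r-\rho$. For $1\le j<n$, define
$$\Delta_j=\sum_{i\le j}(r_i-i),\qquad\phi_j=\sum_{i\le j<k}J_{ki}=\sum_{k\le j<i}J_{ki},$$
and let $\Delta=\sum_j\Delta_j$.

**Direction and size of the gradient.** The numbers $p_k=\sum_{i\le j}J_{ki}$ lie in $[0,1]$ and sum to $j$. Hence
$$\Delta_j=\sum_{k>j}(k-j)p_k+\sum_{k\le j}(j-k)(1-p_k)\ge\phi_j\ge0.$$
Summation by parts, together with $\|r\|\le\|\rho\|$, gives
$$\langle\nabla R,u\rangle=-\sum_j\Delta_j(u_{j+1}-u_j),\qquad\|\nabla R\|^2\le2\langle\rho,\rho-r\rangle=2\Delta\tag{11}$$
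for every $u\in\mathbb R^n$.

By Lemma 3(ii) and the rearrangement inequality,
$$\langle\rho,Jz\rangle\ge\sum_kkz_{(k)}-3n^2E\ge\langle\rho,z\rangle-3n^2E.$$
Since $x=z+m\rho$, it follows that
$$\langle\nabla R,x\rangle\ge-3n^2E-m\Delta.\tag{12}$$

**Mistakes produce gradient.** If $x_j\ge x_{j+1}$, then $z_j-z_{j+1}\ge12E$. Let $\tau$ be the midpoint of these two values.

If $z_{(j)}\le\tau$, Lemma 3(ii) shows that item $j$ puts mass at most $1/2$ on the ranks up to $j$. Otherwise, it shows that item $j+1$ puts mass at most $1/2$ on the ranks above $j$. In both cases $\Delta_j\ge\phi_j\ge1/2$. Thus $M\le2S$, where $S$ is the sum of $\Delta$ over all $T$ steps.

**Summing the updates.** By (11) and (12),
$$\langle\theta_{T+1},\theta^*\rangle\ge\eta\gamma S,\qquad\|\theta_{T+1}\|^2\le6\eta n^2ET+2\eta mS+2\eta^2B^2S.$$
The Cauchy–Schwarz inequality gives
$$\gamma^2S^2\le2(B^2+m/\eta)S+6n^2ET/\eta.$$
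Solving for $S$ proves the first bound.

**The optimal sigmoid function.** At inverse temperature $\beta$, we have $f_{\mathcal O}(-d)=1/(16\beta d)$ for $d\ge1/(4\beta)$ [5]. Thus $\epsilon_0=1/(16\beta)$, and $\mu'(d)=0$ for $d\ge4\epsilon_0$. The value under a token of $J$ therefore changes by at most $4\epsilon_0$ per layer. By (1), $J_{ki}>0$ implies $|z_i-z_{(k)}|\le5E$.

Let $q_{ji}=\sum_{k\le j}J_{ki}$. Summation by parts gives
$$\langle\nabla R,z\rangle=\sum_{j<n}\Big[\sum_{i\le j}(1-q_{ji})(z_i-z_{(j)})+\sum_{i>j}q_{ji}(z_{(j)}-z_i)\Big].$$
Every difference with a nonzero weight is at least $-5E$, and the weights in each inner sum add up to $\phi_j$. Hence $\langle\nabla R,z\rangle\ge-10E\Delta$, and (12) improves to $\langle\nabla R,x\rangle\ge-22E\Delta$.

Summing the updates as before gives $\gamma^2S^2\le2(B^2+22E/\eta)S$, which proves the second bound. ∎
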